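\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sK}{\mathscr{K}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Decoupling multivariate functions:\\ when a decomposition of the Jacobians decouples the function}
\author{Claude}
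\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor methods decouple a map $f:\R^m\to\R^n$, $m,n\ge2$, into $r$ univariate functions by computing a canonical polyadic (CP) decomposition of its Jacobians. The chain rule shows that a decoupled map has such a decomposition. We study the converse, which is what is needed when $f$ is not known in advance to be decoupled.

We first show that, for generic factors and smooth maps on convex domains, the converse holds if and only if $r\le mn/2$. Second, for Gaussian inputs, we bound the error of approximate decoupling by the CP residual times an explicit function of the factors. For random factors with $r\le\rho mn$, $\rho<1/2$, this multiplier stays bounded with high probability as $n\to\infty$ and $\log m=o(n)$. Third, above the threshold a unique CP decomposition need not be structured, and the decoupling rank can be exponential in $m=n$ while the CP rank is $(n-1)^2$. Finally, we prove a local converse for generic multi-layer models with at most $mn/2$ nonlinearities in total and all widths at least $\max(m,n)$.
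\end{abstract}

\section{Introduction}

A function of many variables is easier to store and to interpret when all of its nonlinearity sits in functions of one variable. Decoupling is the search for such a form. It is used in nonlinear system identification and in the compression of neural networks \cite{DIS,DUDI}.

The standard method, due to Dreesen, Ishteva and Schoukens \cite{DIS}, stacks Jacobian matrices of the function into a tensor and computes a canonical polyadic (CP) decomposition. Two factors give the linear parts of the model, and univariate functions are fitted to the third. The justification is the chain rule: if the function is decoupled, then the tensor has low rank. In practice the implication is used in the opposite direction. One starts from an arbitrary function, finds an exact or approximate decomposition of its Jacobians, and hopes that the result represents the function.

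Usevich, Dreesen and Ishteva \cite{UDI} isolated this gap. They showed that decoupling a polynomial map is equivalent to a CP decomposition whose terms satisfy additional linear constraints. They asked whether these constraints can increase the rank, stated that a unique CP decomposition should satisfy them automatically, and posed the approximate problem as an open question. The effect of noise had also been raised in \cite{DIS}.

Other work has produced weighted, filtered and constrained algorithms \cite{HDIS,DTWS,RDI}, identifiability results for maps that are assumed to be decoupled \cite{CQU}, and a multi-layer version of the method, again based on the forward implication \cite[Proposition 4.2]{DUDI}. We know of no earlier result that bounds the error of the decoupled model by the residual of an unconstrained CP approximation.

In this paper we prove the following, for maps with $m\ge2$ inputs and $n\ge2$ outputs and decompositions with $r$ terms.
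\begin{enumerate}
\item For generic factors, every smooth map on a convex domain whose Jacobians decompose with those factors is decoupled by them if and only if $r\le mn/2$ (Theorem~\ref{thm:threshold}).
\item For Gaussian inputs, the root mean square error of the model is at most $(1+2\beta^2/\sigma^2)^{1/2}$ times the root mean square CP residual (Theorem~\ref{thm:stable}). Here $\beta$ and $\sigma$ are singular values computed from the factors, and we need $\sigma>0$. The map only needs a square integrable Jacobian. For random factors the constant stays bounded at every fixed fraction of the threshold, as $n\to\infty$ with $\log m=o(n)$ (Theorem~\ref{thm:random}).
\item For $mn/2<r\le(m-1)(n-1)$, a CP decomposition can be unique without being structured, and for $r=(m-1)(n-1)$ the decoupling rank can be exponential in $m=n$. For generic factors in this range, the failure is confined to polynomials of degree less than $n$ (Theorem~\ref{thm:beyond} and Corollary~\ref{cor:gap}).
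\item The bound $r\le mn/2$ on the total number of nonlinearities is also sufficient for multi-layer models with generic weights and widths at least $\max(m,n)$. This statement is local, and holds at generic values of the diagonal factors (Theorem~\ref{thm:deep}).
\end{enumerate}

Our basic tool is the symmetry of second derivatives, in the form known as prolongation of a tableau \cite{BCGGG}. The generic rank statement behind Theorem~\ref{thm:threshold} is, in dual form, the bidegree $(2,1)$ case of a regularity conjecture that Telen and Vannieuwenhoven made for a CP algorithm \cite{TV}. The closest relative of Theorem~\ref{thm:stable} is the Poincar\'e inequality used for active subspaces \cite{ZCPM}. That inequality concerns a single subspace of the inputs, whereas here the number of directions may be far larger than $m$ and $n$. Other borrowed ideas are credited where they are used.

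Section~\ref{sec:model} sets up the model. Section~\ref{sec:exact} treats exact decompositions, and Section~\ref{sec:approx} approximate ones. Section~\ref{sec:beyond} describes what happens above the threshold. Section~\ref{sec:deep} treats several layers, and Section~\ref{sec:conclusions} lists the questions that remain.

\subsection*{Notation}
Tensors are denoted by calligraphic letters and linear spaces by script letters. The columns of $W$ and $V$ are $w_k$ and $v_k$, and $e_i$ is a standard basis vector. We write $\otimes$ for outer and Kronecker products, identify $w\otimes v$ with $wv^\top$, and write $\llbracket W,V,H\rrbracket$ for the sum of the outer products of corresponding columns. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. We put
\[
v\wedge a=(v\otimes a-a\otimes v)/\sqrt2,\qquad (wv^\top)\wedge a=w\otimes(v\wedge a),
\]
and extend the second formula linearly to all matrices. For a space $\sS\subset\R^{n\times m}$ we put $\delta\sS=\spn\{X\wedge a:X\in\sS,\ a\in\R^m\}$. Smooth means $C^\infty$. A property is generic if it holds on a nonempty Zariski open set.

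\section{The decoupling model and its tensorizations}\label{sec:model}

Let $m,n\ge2$, and let $W\in\R^{n\times r}$ and $V\in\R^{m\times r}$ have nonzero columns. A smooth map $f$ is \emph{decoupled by} $(W,V)$ if
\begin{equation}\label{eq:model}
f(u)=c+\sum_{k=1}^r w_k\,g_k(v_k^\top u)
\end{equation}
with $c\in\R^n$ and smooth univariate $g_k$. It is \emph{compatible} with $(W,V)$ if its Jacobian satisfies
\[
J_f(u)\in\sS:=\spn\{w_1v_1^\top,\dots,w_rv_r^\top\}\qquad\text{for all }u.
\]
Decoupled maps are compatible. A compatible map that is not decoupled by $(W,V)$ is called \emph{spurious}.

For a polynomial map of degree $d$, two tensors are compared in \cite{UDI}. The frontal slices of $\cQ$ are, up to nonzero scalars and repetitions, the coefficients of the matrix polynomial $J_f(u)$. The frontal slices of $\cJ$ are $J_f(u^{(1)}),\dots,J_f(u^{(N)})$. We always assume that no nonzero polynomial of degree less than $d$ vanishes at all the sampling points, which is the rank condition of \cite[Theorem 1]{UDI}. The slices of either tensor then span the same space as the values of $J_f$. So either tensor has a decomposition with first factors $W,V$ exactly when $f$ is compatible with $(W,V)$.

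Such a decomposition is \emph{structured} if its terms are the tensors of the terms of a representation \eqref{eq:model}. By \cite[Section 6.1]{UDI}, this agrees with the definition given there, and the structured CP rank is the least $r$ possible in \eqref{eq:model}. We call it the \emph{decoupling rank}.

\begin{example}\label{ex:main}
The running example of \cite{UDI} has
\[
V=\begin{bmatrix}2&-1&1\\1&1&2\end{bmatrix},\qquad W=\begin{bmatrix}0&1&-2\\-1&0&1\end{bmatrix}.
\]
Here compatibility is the single equation $(\partial_1+\partial_2)f_1=(2\partial_1-4\partial_2)f_2$. It is solved by $f_1=(2\partial_1-4\partial_2)\varphi$, $f_2=(\partial_1+\partial_2)\varphi$ for every smooth $\varphi$. The compatible homogeneous maps of degree $j\ge1$ form a space of dimension $j+2$, and the decoupled ones a space of dimension $3$. There are therefore spurious maps of every degree $j\ge2$.
\end{example}

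\section{Exact decoupling}\label{sec:exact}

\subsection{A linear criterion}

Define a linear map on $(\R^m)^r$ by
\[
\curl(a_1,\dots,a_r)=\sum_{k=1}^r w_k\otimes(v_k\wedge a_k).
\]
Its image is $\delta\sS$. If $J_f=\sum_k h_k\,w_kv_k^\top$ with smooth scalar functions $h_k$, then the symmetry of the second derivatives of $f$ says that
\begin{equation}\label{eq:curl}
\curl(\nabla h_1,\dots,\nabla h_r)=0.
\end{equation}
We call $(W,V)$ \emph{rigid} if $\curl(a_1,\dots,a_r)=0$ only when $a_k\in\R v_k$ for all $k$. Equivalently, $\dim\delta\sS=r(m-1)$. Each rank-one matrix contributes at most $m-1$ dimensions to $\delta\sS$, so rigidity forces the $w_kv_k^\top$ to be linearly independent.

\begin{proposition}\label{prop:criterion}
If $(W,V)$ is rigid, then every smooth compatible map on a convex open set is decoupled by $(W,V)$. Moreover, every decomposition of $\cQ$ or $\cJ$ with first factors $W,V$ is structured. If the $w_kv_k^\top$ are linearly independent but $(W,V)$ is not rigid, then there is a spurious homogeneous quadratic map.
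\end{proposition}

\begin{proof}
In both cases the coefficients $h_k$ of a compatible map are unique, and are linear functions of $J_f$. If $(W,V)$ is rigid, \eqref{eq:curl} gives $\nabla h_k\in\R v_k$. By convexity $h_k(u)=g_k'(v_k^\top u)$ for some smooth $g_k$, and integration gives \eqref{eq:model}. If $f$ is a polynomial of degree $d$, the $g_k$ are polynomials of degree at most $d$. The third factor of a decomposition is determined by $W$ and $V$, so it is the one that comes from \eqref{eq:model}.

Now suppose that $\curl(a_1,\dots,a_r)=0$ with some $a_k\notin\R v_k$. The tensor $\sum_k w_k\otimes v_k\otimes a_k$ is symmetric in its last two indices. Hence $\sum_k(a_k^\top u)w_kv_k^\top$ is the Jacobian of a homogeneous quadratic map. One of its coefficients $a_k^\top u$ is not a function of $v_k^\top u$, so this map is spurious.
\end{proof}

Let $k_W$ be the largest number such that every $k_W$ columns of $W$ are independent. Kruskal's uniqueness condition $k_W+k_V+k_H\ge2r+2$ \cite{Kr} implies $k_W+k_V\ge r+2$. The next proposition therefore confirms the statement of \cite{UDI} for decompositions that satisfy Kruskal's condition.

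\begin{proposition}\label{prop:kruskal}
If $k_W+k_V\ge r+2$, then $(W,V)$ is rigid.
\end{proposition}

\begin{proof}
Let $\curl(a_1,\dots,a_r)=0$. Fix $k$ and a set $I\ni k$ of $r-k_W+2\le k_V$ indices. For $j\in I\setminus\{k\}$, choose a linear functional that is nonzero on $w_k$ and vanishes on the $k_W-1$ vectors $w_i$ with $i\notin I\setminus\{j\}$. Applying it gives $\sum_{i\in I\setminus\{j\}}c_i\,v_i\wedge a_i=0$ with $c_k\ne0$. Taking the exterior product with all $v_i$, $i\in I\setminus\{j,k\}$, shows that $a_k\in\spn\{v_i:i\in I\setminus\{j\}\}$. The $v_i$, $i\in I$, are independent, so the intersection of these spans over $j$ is $\R v_k$.
\end{proof}

\subsection{The threshold for generic factors}

Proposition~\ref{prop:kruskal} requires $r\le m+n-2$. For generic factors the true range is much larger.

\begin{theorem}\label{thm:threshold}
Let $m,n\ge2$ and let $(W,V)$ be generic.
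\begin{enumerate}
\item If $r\le mn/2$, then $(W,V)$ is rigid. Thus every smooth compatible map on a convex open set is decoupled by $(W,V)$.
\item If $r>mn/2$, then there is a spurious homogeneous polynomial map.
\end{enumerate}
\end{theorem}

The proof adds the inputs two at a time. Call $\sS\subset\R^{n\times m}$ \emph{movable} if there is $T\in\R^{n\times n}$ such that $TX\notin\sS$ for every nonzero $X\in\sS$. Equivalently, $\dim(\sS+T\sS)=2\dim\sS$.

\begin{lemma}\label{lem:two}
Let $n\ge2$, $m\ge0$, and let $\sS\subset\R^{n\times m}$ be movable. Pad its elements with two zero columns. Then one can add $n$ rank-one matrices to obtain a movable space $\sS^+\subset\R^{n\times(m+2)}$ with
\[
\dim\sS^+=\dim\sS+n,\qquad \dim\delta\sS^+=\dim\delta\sS+2\dim\sS+n(m+1).
\]
\end{lemma}

\begin{proof}
The admissible $T$ form a nonempty Zariski open set. We may therefore take $T$ with distinct real eigenvalues $t_i$ and eigenvectors $x_i$. Add the matrices $x_i(e_{m+1}+t_ie_{m+2})^\top$. They span $\{xe_{m+1}^\top+Tx\,e_{m+2}^\top:x\in\R^n\}$.

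The space $\delta\sS^+$ is the direct sum of three parts, according to how many of the two input indices are new. The part with no new index is $\delta\sS$. The part with two new indices has dimension $n$. Write an element of the mixed part as $X_1\wedge e_{m+1}+X_2\wedge e_{m+2}$ with $X_1,X_2\in\R^{n\times m}$. The old matrices give the pairs $(X_1,X_2)\in\sS\times\sS$, and the new ones give all pairs $(X,TX)$. These two spaces meet only in zero by the choice of $T$. So the mixed part has dimension $2\dim\sS+nm$.

It remains to find $T'$ such that $(X,X')\mapsto X+T'X'$ is injective on $\sS^+\times\sS^+$. This map acts separately on the old and the new columns. On the old ones it is injective for generic $T'$. On the new ones it is injective when $T'T-TT'$ is invertible. This holds when $T'$ permutes the $x_i$ cyclically, and hence for generic $T'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
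1. Rigidity is a Zariski open condition and survives the deletion of terms. So one example with $r=\lfloor mn/2\rfloor$ suffices. If $m$ is even, start with no inputs and no terms. If $m$ is odd, start with one input and $\lfloor n/2\rfloor$ independent vectors in $\R^{n\times1}$. Both starting spaces are movable and satisfy $\dim\sS=r$ and $\dim\delta\sS=r(m-1)$. Lemma~\ref{lem:two} preserves these properties when $(m,r)$ is replaced by $(m+2,r+n)$.

2. If $r\le mn$, the $w_kv_k^\top$ are independent, and $\dim\delta\sS\le n\binom m2<r(m-1)$. Proposition~\ref{prop:criterion} applies. If $r>mn$, every map is compatible. The homogeneous maps of a large degree then form a space of dimension greater than $r$, so they are not all decoupled by $(W,V)$.
\end{proof}

\section{Approximate decoupling}\label{sec:approx}

\subsection{An error bound in terms of the CP residual}

In this section $u$ is a standard Gaussian vector in $\R^m$ and $\|F\|_{L^2}^2=\E\|F(u)\|^2$. Other nondegenerate Gaussian inputs reduce to this case by an affine change of variables. The functions $g_k$ in \eqref{eq:model} are now only required to be square integrable.

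Normalize the columns of $W$ and $V$ to unit length. Let $\alpha$ and $\beta$ be the minimum and the maximum of $\|\sum_kc_kw_kv_k^\top\|$ over unit vectors $(c_1,\dots,c_r)$, and let
\[
\sigma=\min\Big\{\|\curl(a_1,\dots,a_r)\|:\ a_k\perp v_k,\ \sum_k\|a_k\|^2=1\Big\}.
\]
Thus $\sigma>0$ exactly when $(W,V)$ is rigid.

\begin{theorem}\label{thm:stable}
Let $f:\R^m\to\R^n$ and its weak Jacobian be in $L^2$. Let $h_1,\dots,h_r\in L^2$ be arbitrary, and put
\[
\varepsilon=\Big\|J_f-\sum_{k=1}^r h_k\,w_kv_k^\top\Big\|_{L^2}.
\]
\begin{enumerate}
\item Define $g_k$ by $g_k'(t)=\E[h_k(u)\mid v_k^\top u=t]$ and $\E g_k(v_k^\top u)=0$. If $\sigma>0$, then $\hat f(u)=\E f+\sum_kw_kg_k(v_k^\top u)$ satisfies
\begin{equation}\label{eq:stable}
\|f-\hat f\|_{L^2}\le\sqrt{1+2\beta^2/\sigma^2}\;\varepsilon .
\end{equation}
\item For every $(W,V)$ there are a quadratic $f$ and linear $h_k$ with $\varepsilon=\sigma$, such that $f$ has $L^2$ distance at least $\alpha-\sigma/\sqrt2$ from every map of the form \eqref{eq:model}.
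\end{enumerate}
\end{theorem}

The model $\hat f$ is the population version of the usual procedure: regress the $k$th column of the third factor on $v_k^\top u$, and integrate. Part 2 shows that no other choice of the $g_k$ can give a constant below $\alpha/\sigma-1/\sqrt2$.

\begin{proof}
We use the Hermite expansion \cite{Ja}. A scalar-, vector- or matrix-valued function $F\in L^2$ has coefficients $F^{[j]}$, $j\ge0$. The coefficient $F^{[j]}$ carries $j$ additional indices in $\{1,\dots,m\}$ and is symmetric in them. With the orthonormal scaling,
\[
\|F\|_{L^2}^2=\sum_j\|F^{[j]}\|^2,\qquad (J_f)^{[j-1]}=\sqrt j\,f^{[j]}.
\]
Conditioning on $v_k^\top u$ applies $\Pi_k=v_kv_k^\top$ to each of the additional indices.

1. Fix $j\ge1$, and put
\[
\cH_k=h_k^{[j-1]}/\sqrt j,\qquad \cR_j=f^{[j]}-\sum_kw_k\otimes v_k\otimes\cH_k .
\]
Then $\varepsilon^2=\sum_{j\ge1}j\|\cR_j\|^2$, and
\begin{equation}\label{eq:coef}
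(f-\hat f)^{[j]}=\cR_j+\sum_kw_k\otimes v_k\otimes\big(I-\Pi_k^{\otimes(j-1)}\big)\cH_k .
\end{equation}
For $j=1$ the last sum vanishes. For $j\ge2$, let $\tau$ exchange the first two input indices. The operator $(I-\tau)/\sqrt2$ has norm $\sqrt2$ and annihilates $f^{[j]}$. Apply it to the definition of $\cR_j$, and use the definition of $\sigma$ for each value of the last $j-2$ indices. This gives
\[
\sigma^2\sum_k\|(I-\Pi_k)_{(1)}\cH_k\|^2\le2\|\cR_j\|^2,
\]
where the subscript $(i)$ means that the matrix acts on the $i$th index.

The projections $(\Pi_k)_{(i)}$ commute, so $I-\Pi_k^{\otimes(j-1)}\preceq\sum_{i=1}^{j-1}(I-\Pi_k)_{(i)}$. Since $\cH_k$ is symmetric, it follows that
\[
\sum_k\big\|\big(I-\Pi_k^{\otimes(j-1)}\big)\cH_k\big\|^2\le\frac{2(j-1)}{\sigma^2}\|\cR_j\|^2 .
\]
By \eqref{eq:coef}, the definition of $\beta$ and the Cauchy--Schwarz inequality,
\[
\|(f-\hat f)^{[j]}\|\le\Big(1+\sqrt{j-1}\,\frac{\sqrt2\beta}{\sigma}\Big)\|\cR_j\|\le\sqrt{1+2\beta^2/\sigma^2}\,\sqrt j\,\|\cR_j\| .
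\]
The coefficient of order zero vanishes. Squaring and summing over $j$ gives \eqref{eq:stable}.

2. Let $(a_k)$ attain the minimum defining $\sigma$, and put $\cT=\sum_kw_k\otimes v_k\otimes a_k$. Let $f$ have the single Hermite coefficient $f^{[2]}=(\cT+\tau\cT)/2$, and let $h_k=\sqrt2\,a_k^\top u$. Then $\|f^{[2]}-\cT\|=\sigma/\sqrt2$ and $\varepsilon=\sigma$. The second coefficient of a map \eqref{eq:model} has the form $\sum_kc_kw_k\otimes v_k\otimes v_k$. Its distance from $\cT$ is at least $\alpha(\sum_k\|a_k-c_kv_k\|^2)^{1/2}\ge\alpha$.
\end{proof}

\begin{remark}
The $h_k$ themselves need not be close to univariate functions. Take $r=1$, a unit vector $a\perp v$, and $f(u)=w\,\varphi(v^\top u)\,a^\top u$, where $\varphi$ is the normalized Hermite polynomial of degree $j$. The best coefficient $h=\varphi'(v^\top u)\,a^\top u$ gives $\varepsilon=1$. Yet it has distance $\sqrt j$ from the functions of $v^\top u$. The proof works because integration gains exactly this factor back.
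\end{remark}

For polynomials the residual can be read from the finite tensor $\cJ$.

\begin{corollary}
Let $f$ be a polynomial map of degree $d$. Let $\lambda>0$ be the largest number such that $\frac1N\sum_ip(u^{(i)})^2\ge\lambda\|p\|_{L^2}^2$ for all polynomials $p$ of degree less than $d$. If $\sigma>0$, there is a polynomial map $\hat f$ decoupled by $(W,V)$ such that, for every $H$,
\[
\|f-\hat f\|_{L^2}\le\sqrt{\frac{1+2\beta^2/\sigma^2}{\lambda N}}\;\big\|\cJ-\llbracket W,V,H\rrbracket\big\| .
\]
\end{corollary}

\begin{proof}
Let $h_k(u)$ be the coefficients of the orthogonal projection of $J_f(u)$ onto $\sS$. They and the entries of the residual are polynomials of degree less than $d$. At each sampling point this residual is no larger than the one given by $H$. Now apply Theorem~\ref{thm:stable}.
\end{proof}

For fixed $m,d$ and independent Gaussian sampling points, $\lambda\to1$ almost surely as $N\to\infty$.

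\begin{example}
In Example~\ref{ex:main} we have $r=3>mn/2$, and $\sigma=0$. If the third columns of $W$ and $V$ are deleted, the remaining columns of $W$ are orthogonal. Then $\sigma=\beta=1$, and \eqref{eq:stable} holds with the constant $\sqrt3$.
\end{example}

\subsection{The constant for random factors}

For typical factors, the constant in \eqref{eq:stable} remains bounded at every fixed fraction of the threshold of Theorem~\ref{thm:threshold}.

\begin{theorem}\label{thm:random}
Let all $w_k$ and $v_k$ be independent and uniform on their unit spheres. Fix $0<\rho<1/2$ and $\eta>0$. Let $n\to\infty$ with $m\ge2$, $\log m=o(n)$ and $r\le\rho mn$. Then, with probability tending to one,
\[
\sigma\ge1-\sqrt{2\rho}-\eta,\qquad \beta\le1+\sqrt\rho+\eta .
\]
In particular, with probability tending to one, \eqref{eq:stable} holds for all $f$ and $h_k$ with a constant that depends only on $\rho$. If instead $r>mn/2$, then almost surely no finite constant is possible, however the $g_k$ are chosen.
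\end{theorem}

For instance, the constant $4$ is enough for $r\le mn/8$. The proof rests on the following lemma. Its method, a comparison of polynomial moments with those of a scalar Gaussian matrix, is adapted from Haagerup and Thorbj{\o}rnsen \cite{HT}. The bound on a single pairing follows an idea of Buchholz \cite{Bu}.

\begin{lemma}\label{lem:random}
Fix $0<\theta_0<1$ and $\eta>0$. Let $B_1,\dots,B_r$ be matrices with $\nu$ rows and orthonormal columns such that $\|\sum_kB_kB_k^\top\|_2\le\theta_0n$. Let the $x_k$ be independent $N(0,I_n/n)$ vectors, and let $X=[\,x_1\otimes B_1\ \cdots\ x_r\otimes B_r\,]$. Suppose that $n\to\infty$ and $\log\nu=o(n)$. Then, with probability tending to one uniformly in the $B_k$,
\[
1-\sqrt{\theta_0}-\eta\le\|Xa\|\le1+\sqrt{\theta_0}+\eta\qquad\text{for all unit vectors }a.
\]
\end{lemma}

\begin{proof}
Put $q=\lceil\theta_0n\rceil+1$, $\theta=q/n$ and $P_k=B_kB_k^\top$. The matrix $qI-\sum_kP_k\succeq I$ has integer trace. It is therefore a sum of rank-one orthogonal projections, by \cite{Fi} or by the Schur--Horn theorem. Append the corresponding unit vectors as further matrices $B_k$, with new independent $x_k$. It suffices to treat the enlarged matrix, so we assume that $\sum_kP_k=qI$. Then $X$ has $q\nu$ columns, $\E X^\top X=I$ and $\E XX^\top=\theta I$. Let $G$ be the $n\times q$ matrix of independent $N(0,1/n)$ entries, which is the case $\nu=1$.

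\emph{Step 1: comparison with $G$.} Let $b_i=1$ for odd $i$ and $b_i=\theta$ for even $i$. Define
\[
\psi_p(x)=\sum_{A}(-1)^{|A|}x^{p-|A|}\prod_{i\in A}b_i ,
\]
where $A$ runs over the subsets of $\{1,\dots,2p-1\}$ with no two consecutive elements. Wick's formula writes $\E\tr(X^\top X)^p$ as a sum over the pairings of the $2p$ factors. A pair of neighbours $\{i,i+1\}$ contributes the scalar $b_i$. By inclusion and exclusion, $\E\tr\psi_p(X^\top X)$ is the sum over the pairings that contain no such pair.

Each pairing contributes $c\sum\tr(P_{k_1}\cdots P_{k_p})$. Here $c>0$ depends only on the pairing and on $n$. The sum runs over the tuples that are constant on the blocks of a partition of $\{1,\dots,p\}$, which depends only on the pairing. If there are $s$ blocks, then
\[
\Big\|\sum P_{k_1}\cdots P_{k_p}\Big\|_2\le q^s .
\]
To see this, give each block with at least two elements an auxiliary tensor factor that records its index. The sum is then a product of $p$ operators. At the first position of a block we use $\sum_kP_k\otimes e_k^\top$, at an intermediate position $\sum_kP_k\otimes e_ke_k^\top$, and at the last position $\sum_kP_k\otimes e_k$. Each acts as the identity on the other auxiliary factors. Their norms are $\sqrt q$, $1$ and $\sqrt q$. A block with one element gives $qI$.

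For $G$ the same sum equals $q^s$. Hence
\begin{equation}\label{eq:compare}
\E\tr\psi_p(X^\top X)\le\nu\,\E\tr\psi_p(G^\top G).
\end{equation}

\emph{Step 2: the polynomials.} We have $\psi_p(y^2)=K_{2p}(y)$, where $K_0=1$, $K_1=y$ and $K_{i+1}=yK_i-b_iK_{i-1}$. Thus $\psi_0=1$, $\psi_1=x-1$ and $\psi_{p+1}=(x-1-\theta)\psi_p-\theta\psi_{p-1}$.

Write a real $x$ as $1+\theta+\sqrt\theta(z+z^{-1})$ with $|z|\ge1$. Then $|z|=1$ on $[(1-\sqrt\theta)^2,(1+\sqrt\theta)^2]$, and $z$ is real outside this interval. The recurrence gives
\[
\theta^{-p/2}\psi_p(x)=U_p+\sqrt\theta\,U_{p-1},\qquad U_p=z^p+z^{p-2}+\dots+z^{-p}.
\]
For even $p$ and real $z$ we have $U_p\ge|U_{p-1}|$ and $U_p\ge|z|^p$. So for even $p$ and all real $x$,
\begin{equation}\label{eq:cheb}
(1-\sqrt\theta)|z|^p-(2p+2)\le\theta^{-p/2}\psi_p(x)\le(2p+1)|z|^p .
\end{equation}
Let $\zeta(X)$ be the largest value of $|z|$ over the eigenvalues of $X^\top X$. By \eqref{eq:compare} and \eqref{eq:cheb},
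\begin{equation}\label{eq:zeta}
(1-\sqrt\theta)\,\E\zeta(X)^p\le(4p+3)\,q\nu\,\E\zeta(G)^p .
\end{equation}

\emph{Step 3: conclusion.} Let $\xi$ be the largest distance of a singular value of $G$ from $[1-\sqrt\theta,1+\sqrt\theta]$. Then $\Pr(\xi>t)\le2e^{-nt^2/2}$ \cite[Corollary 5.35]{Ve}, so $\E e^{n\xi^2/4}\le3$. Also $\zeta(G)+\zeta(G)^{-1}-2\le(4\xi+\xi^2)/\sqrt\theta$. This implies $\log\zeta(G)\le C\sqrt\xi$, with $C$ depending only on $\theta_0$.

Choose even $p$ with $\log(n\nu)=o(p)$ and $p=o(n)$. For fixed $t>0$ and large $n$, we have $Cp\sqrt\xi\le n\xi^2/4$ whenever $\xi>t$. Hence $\E\zeta(G)^p\le e^{Cp\sqrt t}+3$. Since $t$ is arbitrary, \eqref{eq:zeta} gives $\E\zeta(X)^p\le e^{o(p)}$. By Markov's inequality $\zeta(X)\to1$ in probability. As $\theta\to\theta_0$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The vectors $\sqrt m\,v_k$ are isotropic and subgaussian with an absolute constant. By \cite[Theorem 5.39]{Ve}, $\sqrt m\|V\|_2\le\sqrt r+C\sqrt m+t$ with probability at least $1-2e^{-ct^2}$, for absolute $C,c>0$. So $\|V\|_2^2\le(\rho+o(1))n$ with probability tending to one. Condition on such a $V$.

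Write $w_k=x_k/\|x_k\|$ with $x_k$ as in Lemma~\ref{lem:random}. Since $\log r=o(n)$, we have $\max_k|\|x_k\|-1|\to0$ in probability. We may therefore replace $w_k$ by $x_k$.

The lemma with $B_k=v_k$, and $\theta_0$ slightly larger than $\rho$, bounds $\beta$. For $\sigma$, let $B_k$ be the isometry $a\mapsto v_k\wedge a$ from $v_k^\perp$ into the skew-symmetric tensors. On these tensors $B_kB_k^\top=\Pi_k\otimes I+I\otimes\Pi_k$. Hence $\|\sum_kB_kB_k^\top\|_2\le2\|V\|_2^2$, and the lemma applies with $\theta_0$ slightly larger than $2\rho$.

If $r>mn/2$, the spurious homogeneous map of Theorem~\ref{thm:threshold} has $\varepsilon=0$. If its degree is $j$, its $j$th Hermite coefficient is outside $\spn\{w_k\otimes v_k^{\otimes j}\}$. So it has positive distance from the maps \eqref{eq:model}.
\end{proof}

\section{Unique decompositions that are not structured}\label{sec:beyond}

Put $\kappa=(m-1)(n-1)$. When the third factor has full column rank, a generic CP decomposition is known to be unique for $r\le\kappa$; see, for example, \cite{CO}. For large $m$ and $n$ this is almost twice the threshold of Theorem~\ref{thm:threshold}. The next theorem describes the spurious maps up to $\kappa$ and beyond it.

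\begin{theorem}\label{thm:beyond}
Let $m,n\ge2$ and let $(W,V)$ be generic.
\begin{enumerate}
\item Let $r\le\kappa$. Then every smooth compatible map on a convex open set is the sum of a map decoupled by $(W,V)$ and a polynomial of degree less than $n$. Moreover, with $f$ and $\varepsilon$ as in Theorem~\ref{thm:stable}, the $L^2$ distance from $f$ to the set of such sums is at most $C\varepsilon$, where $C$ depends only on $(W,V)$.
\item Let $r>\max(\kappa,mn/2)$. Then there are spurious homogeneous maps of every degree $j\ge r$.
\end{enumerate}
\end{theorem}

Let $\sK$ be the space of tensors with one output index and $n$ symmetric input indices whose $n\times m$ slices all lie in $\sS$. In the following lemma, (a) is classical. The Koszul argument for (b) and (c) is of the kind used for multigraded resultants \cite{WZ} and in \cite{TV}.

\begin{lemma}\label{lem:koszul}
For $r\le\kappa$ and generic $(W,V)$:
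\begin{enumerate}
\item[(a)] the only rank-one matrices in $\sS$ are multiples of the $w_kv_k^\top$;
\item[(b)] the tensors $v_k^{\otimes(n-1)}$ are linearly independent;
\item[(c)] $\sK=\spn\{w_k\otimes v_k^{\otimes n}:k\le r\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work over $\mathbb C$. The Segre variety $\mathbb P^{n-1}\times\mathbb P^{m-1}$ has codimension $\kappa$ and degree $\Delta=\binom{m+n-2}{m-1}$. A general linear space of projective dimension $\kappa$ meets it transversally in $\Delta$ points, any $\kappa+1$ of which are independent. This follows from Bertini's theorem and the general position theorem \cite[Chapter III]{ACGH}.

In particular, such a space is spanned by points of the Segre variety, so $\kappa+1$ generic rank-one matrices span a general space of this kind. Extend our $r$ terms to $\kappa+1$ generic ones, with span $\sS'$. Let $Z=\{(w_i,v_i):i\le\Delta\}$ be the intersection, with the original points listed first. Since $r+1\le\kappa+1$, no further point of $Z$ lies in $\sS$. This proves (a).

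The set $Z$ is the reduced complete intersection of the $m+n-2$ bilinear forms that define $\sS'$. Its ideal sheaf $\mathcal I_Z$ has a Koszul resolution whose $i$th term is a sum of copies of $\mathcal O(-i,-i)$, for $1\le i\le m+n-2$. By the K\"unneth formula, $\mathcal O(a,b)$ has no cohomology if $-n<a<0$ or $-m<b<0$.

After twisting by $(0,n-1)$, no term has cohomology. So $H^1(\mathcal I_Z(0,n-1))=0$, which says that all $\Delta$ tensors $v_i^{\otimes(n-1)}$ are independent. This proves (b).

After twisting by $(1,n)$, no term with $i\ge2$ has cohomology. So every form of bidegree $(1,n)$ that vanishes on $Z$ lies in the ideal of the bilinear forms. Regard these forms as linear functionals on tensors with $n$ symmetric input indices. A tensor $\cT\in\sK$ is annihilated by all of them, and so $\cT=\sum_{i\le\Delta}c_i\,w_i\otimes v_i^{\otimes n}$. By the independence just proved, each $c_iw_iv_i^\top$ is a combination of slices of $\cT$ and lies in $\sS$. By (a), $c_i=0$ for $i>r$. The reverse inclusion in (c) is clear.
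\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
1. Put $\tilde w_k=w_k\otimes v_k^{\otimes(n-1)}$. These vectors are independent by Lemma~\ref{lem:koszul}(b), so $(\tilde W,V)$ is rigid. If $f$ is compatible, its $n$th derivative takes values in $\sK$. By Lemma~\ref{lem:koszul}(c), the map $\nabla^{n-1}f$ is then compatible with $(\tilde W,V)$. Proposition~\ref{prop:criterion} gives
\[
\nabla^nf=\sum_k\varphi_k(v_k^\top u)\,w_k\otimes v_k^{\otimes n}.
\]
Choose $g_k$ with $g_k^{(n)}=\varphi_k$. Then $f-\sum_kw_kg_k(v_k^\top u)$ has vanishing $n$th derivative.

For the estimate, use the notation of the proof of Theorem~\ref{thm:stable} and let $j\ge n$. Consider tensors with $n$ symmetric input indices. Their distance from $\sK$ is at most a constant $C_1$ times their distance from $\sS\otimes(\R^m)^{\otimes(n-1)}$, because these are seminorms with the same kernel on a finite-dimensional space. Projecting the first $n+1$ indices of $f^{[j]}$ onto $\sK$ therefore gives
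\[
f^{[j]}=\sum_k\tilde w_k\otimes v_k\otimes\cH_k'+\cR_j',\qquad\|\cR_j'\|\le C_1\|\cR_j\| .
\]
Here $\cH_k'$ is symmetric of order $j-n$, and $\|\cH'_k\|\le C_2\|f^{[j]}\|$. The argument for Theorem~\ref{thm:stable}, applied to $(\tilde W,V)$, now gives
\[
\Big\|f^{[j]}-\sum_k\tilde w_k\otimes v_k\otimes\Pi_k^{\otimes(j-n)}\cH_k'\Big\|\le C\sqrt j\,\|\cR_j\| .
\]
The subtracted tensors, for $j\ge n$, are the Hermite coefficients of a map \eqref{eq:model}. The coefficients of $f$ with $j<n$ form the polynomial. Squaring and summing finishes the proof.

2. We first find a complex rank-one matrix $wv^\top$ in the complexification of $\sS$ that is not a multiple of any $w_kv_k^\top$. If $r\ge\kappa+2$, the projectivization of this space meets the Segre variety in positive dimension. If $r=\kappa+1$, then $r>mn/2$ forces $m,n\ge3$. In that case there are $\Delta=\sum_i\binom{m-1}i\binom{n-1}i>\kappa+1$ intersection points.

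The Jacobians of $w(v^\top u)^j$ lie in the complexification of $\sS$. For $j\ge r$, the $j$th powers of at most $r+1$ pairwise non-proportional linear forms are independent. Since the $v_k$ are pairwise non-proportional, $w(v^\top u)^j$ is not a combination of the $w_k(v_k^\top u)^j$. Its real part or its imaginary part is spurious.
\end{proof}

We can now answer the rank question of \cite{UDI}. For a single output the two ranks can differ simply because the tensor is a matrix. The following corollary shows that they can differ, and by a large amount, even when the CP decomposition is unique.

\begin{corollary}\label{cor:gap}
Let $mn/2<r\le(m-1)(n-1)$. There is a polynomial map $f:\R^m\to\R^n$ of degree $n$ whose tensors $\cQ$ and $\cJ$ have CP rank $r$ and a unique CP decomposition, and whose decoupling rank exceeds $r$. For $r=(m-1)(n-1)$, the map can be chosen with decoupling rank at least
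\[
\frac1{m+n-1}\binom{m+n-3}{n-1}.
\]
\end{corollary}

\begin{proof}
The hypothesis forces $n\ge3$. Take $(W,V)$ generic and
\[
f(u)=\sum_kw_k(v_k^\top u)^n+p(u),
\]
where $p$ is a compatible polynomial of degree less than $n$ with $p(0)=0$. By Lemma~\ref{lem:koszul}(b), the coefficients of $J_f$ of top degree span $\sS$. So the slices of either tensor span $\sS$, and the CP rank is $r$. The $r$ rank-one matrices of any minimal decomposition also span $\sS$. By Lemma~\ref{lem:koszul}(a) they are multiples of the $w_kv_k^\top$, and the decomposition is unique.

A representation \eqref{eq:model} with $r$ terms would thus have to use $(W,V)$. This is impossible if the quadratic part of $p$ is spurious. By Proposition~\ref{prop:criterion}, that is the case for a generic compatible $p$.

Now let $r=\kappa$, so that $\sS$ has codimension $m+n-1$. The compatible homogeneous maps of degree $n-1$ form a linear space of dimension at least
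\[
n\binom{m+n-2}{n-1}-(m+n-1)\binom{m+n-3}{n-2}=\binom{m+n-3}{n-1}.
\]
The sums of $s$ terms $w(v^\top u)^{n-1}$ form a semialgebraic set of dimension at most $s(m+n-1)$. A decoupled representation of $f$ with $s$ terms expresses the part of $p$ of degree $n-1$ as such a sum. For generic $p$ this gives the bound.
\end{proof}

\begin{example}
There is a cubic map $\R^5\to\R^3$ whose Jacobian tensor has a unique CP decomposition, of rank $8$, that is not structured. For $m=n=10$ there is a map with a unique CP decomposition of rank $81$ and decoupling rank at least $1280$. For $m=n\to\infty$ the lower bound has order $4^n/n^{3/2}$. For comparison, the gaps obtained in \cite{Li} for Comon's problem on cubic forms, the analogy drawn in \cite{UDI}, are two and three.
\end{example}

\section{Decoupling with several layers}\label{sec:deep}

\subsection{A converse to the chain rule}

The multi-layer model of \cite{DUDI}, with an added constant, is
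\begin{equation}\label{eq:deep}
f(u)=c+W_L\,g_L\big(W_{L-1}\,g_{L-1}(\cdots W_1\,g_1(W_0u))\big).
\end{equation}
Here $g_\ell$ applies a univariate function $g_{\ell k}$ to each of its $r_\ell$ arguments. We now put $r=r_1+\dots+r_L$. For $h=(h_1,\dots,h_L)\in\R^r$, let
\[
\Phi(h)=W_L\diag(h_L)\,W_{L-1}\cdots W_1\diag(h_1)\,W_0 .
\]
The chain rule gives $J_f(u)=\Phi(h(u))$ for a suitable $h$, which is a ParaTuck decomposition of the Jacobian tensor. In the converse, nothing is assumed about the way the $h_{\ell k}$ depend on $u$, apart from smoothness.

\begin{theorem}\label{thm:deep}
Let $L\ge2$, and assume one of the following:
\begin{enumerate}
\item[(a)] $r_\ell\ge\max(m,n)$ for all $\ell$, and $r\le mn/2$;
\item[(b)] $m=n=r_1=\dots=r_L$, and $L\le(m+1)/2$.
\end{enumerate}
For generic $W_0,\dots,W_L$ there is a nonempty Zariski open set $\Omega\subset\R^r$ with the following property. Let $f$ and $h$ be smooth near $u_0$, with $J_f=\Phi\circ h$ and $h(u_0)\in\Omega$. Then near $u_0$ the map $f$ has the form \eqref{eq:deep}, with the same weights and smooth $g_{\ell k}$.
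\end{theorem}

Cut the product $\Phi(h)$ at the factor $\diag(h_\ell)$. Let $w_{\ell k}$ be the columns of the matrix to its left, and $v_{\ell k}^\top$ the rows of the matrix to its right. Then
\begin{equation}\label{eq:layers}
\frac{\partial\Phi}{\partial h_{\ell k}}=w_{\ell k}v_{\ell k}^\top,\qquad \Phi(h)=\sum_kh_{\ell k}w_{\ell k}v_{\ell k}^\top\quad\text{for every }\ell.
\end{equation}
Let $\sS$ be the span of all $r$ matrices $w_{\ell k}v_{\ell k}^\top$. They are dependent by \eqref{eq:layers}, so they cannot be rigid. The appropriate substitute is
\begin{equation}\label{eq:rank}
\dim\delta\sS\ge r(m-1)-(L-1)m .
\end{equation}
Let $\Omega$ be the set of $h$ such that \eqref{eq:rank} holds, all $h_{\ell k}$ and $v_{\ell k}$ are nonzero, and the $v_{\ell k}$ span $\R^m$ for each $\ell$. These conditions are Zariski open in the weights and $h$ jointly.

\begin{lemma}\label{lem:integrate}
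If $m\ge3$, this set $\Omega$ has the property stated in Theorem~\ref{thm:deep}.
\end{lemma}

\begin{proof}
We shrink the neighbourhood of $u_0$ as needed, so that $h(u)\in\Omega$ throughout. By \eqref{eq:layers}, the kernel of the curl map of the $r$ terms contains all tuples
\[
a_{\ell k}=h_{\ell k}(c_{\ell k}v_{\ell k}+\gamma_\ell),\qquad c_{\ell k}\in\R,\quad\gamma_\ell\in\R^m,\quad\textstyle\sum_\ell\gamma_\ell=0 .
\]
This parametrization is injective, because the $v_{\ell k}$ span $\R^m$ in each layer. It has $r+(L-1)m$ parameters, so by \eqref{eq:rank} it gives the whole kernel.

Differentiating $J_f=\Phi\circ h$ shows that $(\nabla h_{\ell k})$ lies in this kernel. In terms of the 1-forms $\omega_{\ell k}=v_{\ell k}^\top du$, we obtain
\begin{equation}\label{eq:forms}
d\log|h_{\ell k}|=c_{\ell k}\,\omega_{\ell k}+\gamma_\ell,\qquad\textstyle\sum_\ell\gamma_\ell=0 .
\end{equation}
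The functions $c_{\ell k}$ and the 1-forms $\gamma_\ell$ are smooth, since they solve a linear system with smooth data and full column rank.

We integrate one layer at a time. Suppose that $\gamma_1=\dots=\gamma_{\ell-1}=0$ and that $\omega_{\ell k}=dz_{\ell k}$, where $z_\ell$ is the input to layer $\ell$ in a model \eqref{eq:deep}. For $\ell=1$ this holds with $z_1=W_0u$.

We first arrange that $\gamma_\ell=0$. If $\ell=L$, this follows from \eqref{eq:forms}. Otherwise, differentiating \eqref{eq:forms} gives $d\gamma_\ell=-dc_{\ell k}\wedge dz_{\ell k}$ for every $k$. A 2-form that is divisible by three independent 1-forms is zero. So $\gamma_\ell=d\varphi$ locally. Replace $(h_\ell,h_{\ell+1})$ by $(e^{-\varphi}h_\ell,e^{\varphi}h_{\ell+1})$. This preserves $\Phi(h)$, membership in $\Omega$, the earlier layers and the $\omega_{\ell k}$, and it makes $\gamma_\ell=0$.

Now $dh_{\ell k}$ is a multiple of $dz_{\ell k}\ne0$. So locally $h_{\ell k}=g_{\ell k}'(z_{\ell k})$ for a smooth $g_{\ell k}$. Put $z_{\ell+1}=W_\ell\,g_\ell(z_\ell)$. For $\ell<L$ we get $dz_{\ell+1,k}=\omega_{\ell+1,k}$, which continues the induction. For $\ell=L$ we get $dz_{L+1}=df$.
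\end{proof}

\subsection{Existence of weights satisfying the rank condition}

Let $\mu=\min(m,n)$ and $J_0=\sum_{i\le\mu}e_ie_i^\top\in\R^{n\times m}$. A \emph{frame} is a list of $\mu$ rank-one matrices with sum $J_0$.

\begin{lemma}\label{lem:frames}
Under (a) or (b) there are $L$ frames and $r-L\mu$ further rank-one matrices, called free, whose joint span $\sS$ satisfies \eqref{eq:rank}.
\end{lemma}

\begin{proof}
Deleting a free matrix preserves \eqref{eq:rank}, with $r$ reduced by one. In case (a) we may therefore take $r=\lfloor mn/2\rfloor$, and we shall only use that $2L\le\mu$. In case (b) there are no free matrices.

\emph{Step 1: the construction for $|m-n|\le1$.} Give the index $0$ to the extra row or column, if there is one. We use Walecki's decomposition of the complete graph on $\{1,\dots,\mu\}$ \cite{Al}. For odd $\mu$ it has $(\mu-1)/2$ Hamiltonian cycles. For even $\mu$ it has $(\mu-2)/2$ Hamiltonian cycles and a perfect matching. Select $L-1$ of the cycles, with adjacency matrices $Y_2,\dots,Y_L$, and put $Y_1=0$. For a small $t\ne0$, frame $\ell$ consists of the matrices
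\[
(I+tY_\ell)\,e_ie_i^\top\,(I+tY_\ell)^{-1},\qquad 1\le i\le\mu,
\]
padded with zeros.

In case (a), the remaining edges contain a perfect matching or a Hamiltonian cycle. If $m\ne n$, call all the remaining edges free. If $m=n$, first set aside a set $U$ of remaining edges that covers all vertices. It consists of a matching with $\lfloor\mu/2\rfloor$ edges and, for odd $\mu$, one edge $zy$ at the unmatched vertex $z$. Call the other remaining edges free.

If $n\ge m$, we give each free edge $E$ an apex $k(E)$. For $n>m$ the apex is $0$. For $n=m$ we choose the apexes so that the triangles $E\cup\{k(E)\}$ are distinct and each contains an edge of $U$, as follows.
\begin{itemize}
\item The edges between two matched pairs $aa'$ and $bb'$ form the cycle $a,b,a',b'$. Give each of them the next vertex of this cycle as its apex.
\item For odd $\mu$, let $y'$ be matched with $y$, and give $zy'$ the apex $y$. For every other matched pair $aa'$, give $za$ the apex $a'$ and $za'$ the apex $y$.
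\end{itemize}
The free matrix of a free edge $E=\{i,j\}$, $i<j$, is
\[
(e_i+e_j+te_{k(E)})(e_j-e_i)^\top\quad\text{if }n\ge m,\qquad (e_i+e_j)(e_j-e_i+te_0)^\top\quad\text{if }m>n .
\]
In case (a), the total number of matrices is $\mu+\binom\mu2$ if $m\ne n$, and $\mu+\binom\mu2-\lceil\mu/2\rceil$ if $m=n$. In both cases it equals $\lfloor mn/2\rfloor$.

\emph{Step 2: the rank for $|m-n|\le1$.} The first frame spans the space $\sD$ of diagonal matrices, and $\dim\delta\sD=\mu(m-1)$. Write $[i|jk]=e_i\otimes(e_j\wedge e_k)$. The quotient by $\delta\sD$ has the basis $[i|jk]$ with $j<k$ and $i\notin\{j,k\}$. We shall exhibit independent vectors in this quotient that are limits, as $t\to0$, of elements of $\delta\sS$.

For $E=\{i,j\}$ with $i<j$, put $M_E=e_ie_j^\top-e_je_i^\top$. For $D=\diag(d_1,\dots,d_\mu)$ we have
\[
(I+tY_\ell)D(I+tY_\ell)^{-1}=D+t[Y_\ell,D]+O(t^2),\qquad [Y_\ell,D]=\sum_{E\text{ in cycle }\ell}(d_j-d_i)M_E .
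\]
If $k\in E$, then $M_E\wedge e_k\in\delta\sD$. The edges of a cycle that avoid $k$ form a path, and along a path the differences $d_j-d_i$ can be prescribed freely. We therefore obtain the following limits.
\begin{enumerate}
\item[(i)] $M_E\wedge e_k$, for every edge $E$ that is free or in a selected cycle, and every vertex $k\notin E$. For free edges, note that $(e_i+e_j)(e_j-e_i)^\top\equiv M_E$ modulo $\sD$.
\item[(ii)] If $n\ge m$: $[k(E)|ij]$ for every free edge $E=\{i,j\}$. To get it, wedge the free matrix with $e_j$ and divide by $-t$.
\item[(iii)] If $m>n$: $[i|j0]$ and $[j|i0]$ for every free edge $\{i,j\}$, obtained in the same way from $e_j$ and $e_i$. In addition, each selected cycle gives the space $[Y_\ell,\sD]\wedge e_0$, of dimension $\mu-1$.
\end{enumerate}

The limits that involve the index $0$ have disjoint supports for different free edges and cycles. Every other limit is supported on a single triangle $\{i,j,k\}$, that is, in the span of $x_i=[i|jk]$, $x_j=[j|ki]$ and $x_k=[k|ij]$. Up to sign, the possible vectors of type (i) there are $x_i+x_j$, $x_j+x_k$ and $x_k+x_i$. These are independent. A triangle carries at most one vector of type (ii), say $x_k$, and then one of the edges $ik$, $jk$ lies in $U$. So the only other vectors present are $x_i+x_j$ and at most one of $x_j+x_k$, $x_k+x_i$. These are independent of each other and of $x_k$.

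Each free matrix has given $m-1$ limits, and each selected cycle $\mu(m-1)-m$. Adding $\dim\delta\sD$ proves \eqref{eq:rank} for small $t\ne0$. This settles case (b), and case (a) when $|m-n|\le1$.

\emph{Step 3: more outputs.} If $n\ge m+2$, add rows two at a time. In each new pair of rows place a rigid family of $m$ free matrices, which exists by Theorem~\ref{thm:threshold}. This increases both sides of \eqref{eq:rank} by $m(m-1)$.

\emph{Step 4: more inputs.} We claim that in case (a), with $n=\mu$ and $m\in\{\mu,\mu+1\}$, the space $\sS$ of Step 1 is movable and has dimension $r-L+1$ for small $t\ne0$. Given this, Lemma~\ref{lem:two} can be applied repeatedly. Each application increases both sides of \eqref{eq:rank} by $2(r-L+1)+n(m+1)$, which finishes the proof.

If there is a column $0$, divide it by $t$. This does not affect the claim. We have $\dim\sS\le r-L+1$, because all frames have the same sum. As $t\to0$, the limits of elements of $\sS$ include $\sD$, the spaces $[Y_\ell,\sD]$, and one matrix $F_E$ for each free edge. Here $F_E=M_E$ if $m=\mu$, and $F_E=M_E+(e_i+e_j)e_0^\top$ if $m=\mu+1$. These limits span a space $\sS_0$ of dimension $r-L+1$. So $\dim\sS=r-L+1$ and $\sS\to\sS_0$.

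Let $\sM\supset\sS_0$ be spanned by $\sD$, the $M_E$ for edges of the selected cycles, and the $F_E$. Movability is an open condition and passes to subspaces. It therefore suffices to prove that $\sM$ is movable.

Let $\Lambda$ be diagonal with distinct entries. In elements of $\sM$, the off-diagonal part of the $\mu\times\mu$ block is skew-symmetric. Hence, for $X\in\sM$, we have $\Lambda X\in\sM$ exactly when $X\in\sD$. Suppose that a matrix $A$ satisfies
\begin{equation}\label{eq:A}
AD\notin\sM+\Lambda\sM\qquad\text{for every nonzero }D\in\sD .
\end{equation}
Put $T=\Lambda+sA$ and let $s\to0$. Then $TX\to\Lambda X$ for $X\in\sM$, and $s^{-1}TD\equiv AD$ modulo $\sM$ for $D\in\sD$. These limits span $\dim\sM$ dimensions modulo $\sM$. So $T$ shows that $\sM$ is movable, for small $s\ne0$.

If $m=\mu$, the adjacency matrix of $U$ satisfies \eqref{eq:A}. Indeed, $U$ covers every vertex, and elements of $\sM+\Lambda\sM$ vanish at the positions in $U$.

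If $m=\mu+1$, the free edges contain a perfect matching or a Hamiltonian cycle. So there is a permutation $\pi$ with every edge $\{i,\pi(i)\}$ free. Row $i$ of an element of $\sM+\Lambda\sM$ is a combination of $e_i^\top$, of $e_j^\top$ for edges $\{i,j\}$ of the selected cycles, and of one vector $e_0^\top\pm e_j^\top$ for each free edge $\{i,j\}$. The vector $e_{\pi(i)}^\top$ is not such a combination. Thus $A=\sum_ie_ie_{\pi(i)}^\top$ satisfies \eqref{eq:A}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Both (a) and (b) imply $m\ge3$. By Lemma~\ref{lem:integrate}, it suffices to find one choice of weights for which $\Omega$ is nonempty.

Give layer $\ell$ the $\ell$th frame of Lemma~\ref{lem:frames} and $r_\ell-\mu$ of the free matrices. Since $r_\ell\ge\max(m,n)$, a small perturbation of the free matrices makes the left vectors of each layer span $\R^n$ and its right vectors span $\R^m$.

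Next multiply the free matrices by a small $s\ne0$, which changes no span. In each frame, either the left vectors form a basis of $\R^n$ or the right vectors form a basis of $\R^m$. Changing the vectors on the other side by $O(s)$, we can make the sum of the whole layer equal to $J_0$. The spanning properties and \eqref{eq:rank} persist. We now have matrices $\hat W_\ell\in\R^{n\times r_\ell}$ and $\hat V_\ell\in\R^{m\times r_\ell}$, with nonzero columns and full row rank, such that $\hat W_\ell\hat V_\ell^\top=J_0$.

Let $\dagger$ denote the pseudoinverse. Put $W_0=\hat V_1^\top$, $W_L=\hat W_L$, and for $0<\ell<L$,
\[
W_\ell=\hat V_{\ell+1}^\top(\hat V_\ell^\top)^\dagger+\hat W_{\ell+1}^\dagger\hat W_\ell\big(I-\hat V_\ell^\top(\hat V_\ell^\top)^\dagger\big).
\]
Then $W_\ell\hat V_\ell^\top=\hat V_{\ell+1}^\top$ and $\hat W_{\ell+1}W_\ell=\hat W_\ell$. So at $h=(1,\dots,1)$, the vectors $w_{\ell k}$ and $v_{\ell k}$ are the columns of $\hat W_\ell$ and $\hat V_\ell$. This $h$ lies in $\Omega$.
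\end{proof}

\begin{remark}\label{rem:depth}
The depth in (b) is optimal up to a factor of two. Let all widths equal $m=n$ and let $L\ge m+1$. Use $Y_1=0$ and $Y_{j+1}=(1,\dots,1)^\top e_j^\top$, for $j\le m$, to define $m+1$ of the frames as in Step 1. The spaces $\sD$ and $[Y_{j+1},\sD]$ span all matrices. By the last proof, $\Phi$ is a submersion at generic $h$ for generic weights. Every smooth $f$ with $J_f(u_0)=\Phi(h)$ then admits a smooth factorization of its Jacobian near $u_0$. But the Taylor polynomials of degree $d$ of the models \eqref{eq:deep} depend on at most $n+r(d+1)$ parameters, which is too few for large $d$.
\end{remark}

\section{Conclusions and perspectives}\label{sec:conclusions}

Uniqueness of a CP decomposition of the Jacobians does not ensure that it decouples the function. The relevant property is rigidity, which can be tested on the computed factors through the singular value $\sigma$. It holds generically exactly for $r\le mn/2$. When it holds, the structure of \cite{UDI} need not be imposed, and for Gaussian inputs the CP residual certifies the accuracy of the model. For generic factors with $mn/2<r\le(m-1)(n-1)$, the certificate remains valid up to a polynomial of degree less than $n$. Above both bounds there are spurious maps of arbitrarily high degree.

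Several questions remain. The proof of the error bound uses Gaussian inputs, and a version for uniform inputs on a box would be useful. The bound certifies a given CP approximation but does not say how to find a good one. For several layers our result is exact and local, and we have no error bound. Remark~\ref{rem:depth} also leaves a factor of two in the threshold, and higher-order integrability conditions may be needed to close it.

\end{document}
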